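\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{xspace}

\newcommand{\siever}{\texttt{sievER}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\seed}{\operatorname{seed}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Query Complexity of Batched Entity Resolution on Arbitrary Similarity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
An error-free oracle clusters up to $b$ records per call, and a similarity graph suggests which of $n$ records may match. We determine how many calls are needed, in the worst case, to reach expected recall $\tau$. The graph is arbitrary, except that it has precision at least $\pi$, has recall at least $\rho$, and lists on average at least $h\ge1$ true matches per record. For fixed $\rho$ and $\tau$, and for $n$ at least a fixed polynomial in $b$, $h$ and $1/\pi$, there are three regimes. For $\tau$ below the threshold $(1-\sqrt{1-\rho})^2$, the answer is $\Theta(n/(\pi b g))$, where $g=\min\{b,h,\pi^{-1/2}\}$. Strictly between this threshold and $\rho$ it is $\Theta(n/(\pi b))$, and strictly between $\rho$ and $1$ it is $\Theta(n^2/(hb^2))$. The gain $g$ is not available to non-adaptive schedules. A single progressive algorithm, which sees only the graph and $b$, attains all three bounds in polynomial time.
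\end{abstract}

\section{Batched Entity Resolution on a Similarity Graph}

Entity Resolution (ER) groups the records of a dataset by the real-world entity they describe. Crowd workers and language models can cluster a small set of records in one call. Balzotti, Firmani, Gagliardelli and Simonini~\cite{source} model such a resolver as an oracle on batches of $b$ records, and ask how to choose the batches so that recall grows quickly.

If the entities were known in advance, $O(n/b)$ batches would confirm all matches among $n$ records~\cite{source}. In practice one has only a \emph{similarity graph} of candidate pairs, and most of its edges are wrong: the graphs in~\cite{source} have recall above $0.9$ but precision around $0.03$ or less. The algorithm proposed there, \texttt{pERbacco}, is a heuristic. Its experiments also show that graphs with randomly generated errors behave very differently from real graphs with similar statistics. A guarantee that covers real graphs should therefore make no assumption on where the errors lie.

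This leaves a basic question open. \emph{Given only the quality of the similarity graph, how many batches does it take to reach a given recall?} Even the dependence on $b$ is unclear. A batch decides $\binom b2$ pairs, but in a sparse graph any $b$ records may span only $O(b)$ candidate pairs. If a call costs in proportion to $b$, a speedup of order $b$ over pairwise queries saves nothing. What matters is the gain beyond this factor.

We answer the question up to constant factors, for large datasets and fixed recall targets. Let the graph have precision $\pi$ and recall $\rho$, and let it list $h\ge 1$ true matches per record on average. The gain that can be guaranteed beyond the factor $b$ is of order
\[
g=\min\{b,\ h,\ 1/\sqrt{\pi}\},
\]
provided that the target recall is below
\begin{equation}\label{eq:f}
f(\rho)=\bigl(1-\sqrt{1-\rho}\bigr)^2 .
\end{equation}
For targets between $f(\rho)$ and $\rho$, no such gain can be guaranteed.

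Both expressions come from one dichotomy. Consider the records that are adjacent to many members of an entity. If there are few of them, we can check them one by one. If there are many, a small random set of \emph{landmarks} contains one of them. The neighborhood of that landmark holds a good part of the entity, and all entities that use the landmark can share the same batches. Balancing the two cases gives $1/\sqrt\pi$. The process finds one endpoint of almost every true edge of the graph, but it may miss the other. A set of records meeting a fraction $\rho$ of the pairs of a large entity contains at least about a fraction $1-\sqrt{1-\rho}$ of its records, which gives~\eqref{eq:f}.

\smallskip
\noindent\textbf{Contributions.} For an error-free oracle, we give:
\begin{itemize}[leftmargin=*, itemsep=0pt, topsep=0pt]
\item An algorithm, \siever, that reaches expected recall $f(\rho)-\varepsilon$ with $\varepsilon^{-O(1)}n/(\pi bg)$ batches, on every graph and for all entity sizes.
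\item Lower bounds showing that, for $n$ polynomially large in $b$, $h$ and $1/\pi$, each of the three terms of $g$ is necessary and the threshold $f(\rho)$ is exact. In the same range, the gain $g$ requires adaptivity.
\item Tight bounds, in that range, for all other fixed targets in $(0,1)$ except the points $f(\rho)$ and $\rho$, and one progressive algorithm that meets all the bounds.
\end{itemize}

\smallskip
\noindent\textbf{Paper organization.} Section~\ref{sec:theory} states the results and proves the lower bounds. Section~\ref{sec:alg} describes \siever and proves the upper bounds. Section~\ref{sec:cons} draws some consequences. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Preliminaries and theoretical results}\label{sec:theory}

\subsection{Problem Definition}

An \emph{instance} consists of a set $R$ of $n$ records, a hidden partition of $R$ into \emph{entities}, and a known graph $G$ on $R$ with $m$ edges. A \emph{match edge} is a pair of records of the same entity, whether or not it belongs to $G$. Let $M$ be the number of match edges, and let $M_G\ge1$ be the number of those in $G$. The \emph{precision}, \emph{graph recall} and \emph{match degree} of the instance are
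\[
\pi=\frac{M_G}{m},\qquad \rho=\frac{M_G}{M},\qquad h=\frac{2M_G}{n}.
\]
Thus $m=nh/(2\pi)$. Edge weights are treated in Section~\ref{sec:cons}.

A \emph{batch} is a set of at most $b$ records, where $b\ge2$. The oracle returns the partition restricted to the batch. As in~\cite{source}, a match edge is \emph{discovered} when it follows from the positive answers by transitivity. The \emph{recall} of a sequence of batches is the number of discovered match edges divided by $M$. Algorithms may be randomized, and they are adaptive unless stated otherwise.

\begin{problem}[Worst-case batched ER]\label{prob:main}
Let $\mathcal C(n,\pi,\rho,h)$ be the class of instances with at most $n$ records whose precision, graph recall and match degree are at least $\pi$, $\rho$ and $h$. Find the least $T$ such that some algorithm has expected recall at least $\tau$ after $T$ batches on every instance of the class. We denote it by $T_b(\tau)$.
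\end{problem}

\subsection{Minimum Number of Queries}

\begin{theorem}\label{th:main}
Fix $\rho\in(0,1]$ and $\tau\in(0,1)\setminus\{f(\rho),\rho\}$. There is a constant $C$ such that, for all $b\ge2$, $h\ge1$, $\pi\in(0,1]$ and $n\ge C(bh/\pi)^6$,
\[
T_b(\tau)=
\begin{cases}
\Theta\Bigl(\dfrac{n}{\pi b\,\min\{b,h,\pi^{-1/2}\}}\Bigr), & \tau<f(\rho),\\[9pt]
\Theta\Bigl(\dfrac{n}{\pi b}\Bigr), & f(\rho)<\tau<\rho,\\[9pt]
\Theta\Bigl(\dfrac{n^2}{hb^2}\Bigr), & \rho<\tau .
\end{cases}
\]
All constants depend only on $\rho$ and $\tau$. The upper bounds are attained by a single algorithm, which receives only $G$ and $b$ and runs in time polynomial in $n$ and the number of calls.
\end{theorem}

The first upper bound is the main algorithmic result. It does not need $n$ to be large.

\begin{theorem}\label{th:upper}
Let $\varepsilon\in(0,1/2]$. Consider any instance with $n\ge b$ records and parameters $\pi,\rho,h$, and put
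\[
g=\min\{b,\max\{1,h\},\pi^{-1/2}\},\qquad \Lambda=\frac{n}{\pi bg}.
\]
Given only $G$, $b$ and $\varepsilon$, \siever has expected recall at least $f(\rho)-\varepsilon$ after $\varepsilon^{-O(1)}\Lambda$ batches. Its running time is polynomial in $n$, $1/\varepsilon$ and the number of calls.
\end{theorem}

\begin{theorem}\label{th:nonadaptive}
Fix $0<\tau<\rho\le1$, and let $b,h,\pi,n$ be as in Theorem~\ref{th:main}, with $C$ large enough. If the batches must be chosen before any answer is seen, then the answer to Problem~\ref{prob:main} is $\Theta(n/(\pi b))$.
\end{theorem}

The rest of this section proves the lower bounds. In each of them $G$ is fixed and the partition is random. We bound the expected number of match edges discovered by a deterministic algorithm. The same bound then holds for a randomized algorithm, by conditioning on its coins.

\subsection{Tools for the Lower Bounds}

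\begin{definition}
An \emph{$(N,L,w)$-design} has $N$ \emph{items} and $L$ \emph{layers}. Each layer is a partition of the items into \emph{groups} of size $w$. Groups of different layers count as distinct even if they have the same items. An \emph{incidence} is a pair formed by an item and a group containing it. The design is \emph{flat} if all layers are the same partition. It is \emph{sparse} if every collection of $j\le5b$ items and groups spans at most $3j/2$ incidences.
\end{definition}

\begin{lemma}\label{lem:design}
(i) If $w$ divides $N$ and $N\ge10^7L^2w^3b^6$, then a sparse $(N,L,w)$-design exists.

(ii) In a sparse design, let $I$ be a set of items and $\mathcal Y$ a set of groups, with $|I|+|\mathcal Y|\le b$. Call a group \emph{touched} if it belongs to $\mathcal Y$ or contains at least two items of $I$. Then at most $3b$ groups contain at least two items of $I$, and there are at most $6b$ incidences between $I$ and the touched groups.
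\end{lemma}
\begin{proof}
(i) Choose the layers independently and uniformly, with labelled groups. Any $k\le N/2$ prescribed incidences are all present with probability at most $(2w/N)^k$. There are at most $2NL$ items and groups in total. For $j\le5b$, take $k=\lfloor3j/2\rfloor+1\le 8b$. The probability that some $j$ items and groups span $k$ incidences is at most
\[
(2NL)^j\Bigl(\frac{2wj^2}{N}\Bigr)^{k}\le\Bigl(2NL\Bigl(\frac{50wb^2}{N}\Bigr)^{3/2}\Bigr)^{j}\le3^{-j}.
\]
The sum over $j\ge1$ is less than $1$.

(ii) Suppose that $3b+1$ groups each contain two items of $I$. Together with $I$ they form at most $4b+1$ items and groups spanning at least $6b+2$ incidences, which contradicts sparsity. So $I$ and the touched groups number at most $4b$, and they span at most $6b$ incidences.
\end{proof}

\begin{lemma}\label{lem:count}
A deterministic adaptive procedure makes at most $\ell$ tests on a random input. A test either fails, or succeeds with one of at most $A$ possible outcomes. Suppose that every sequence of outcomes containing $k$ successes has probability at most $L^{-k}$. Then the expected number of successes is at most $6A\ell/L+1$.
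\end{lemma}
\begin{proof}
At most $\binom{\ell}{k}A^k$ sequences end with their $k$-th success. So the probability of at least $k$ successes is at most $(3A\ell/(kL))^k$. This is at most $2^{-k}$ when $k\ge6A\ell/L$. Sum over $k\ge1$, bounding the earlier terms by $1$.
\end{proof}

We also use the Efron--Stein inequality~\cite[Theorem~3.1]{blm}. If $Z$ is a function of independent variables, and $Z^{(i)}$ is its value after resampling the $i$-th variable, then $\Var Z\le\frac12\sum_i\E(Z-Z^{(i)})^2$.

Four of our lower bounds use the following random partition.

\begin{definition}
Let $s\ge1$ and $c\ge0$ be integers, and take an $(N,L,sL)$-design. It has $N/s$ groups. In the \emph{choice partition}, each item is a record, and each group has its own \emph{core} of $c$ further records. Each item independently picks one of its $L$ groups uniformly at random. An entity consists of the core of a group and the items that picked that group. We put $\sigma=c+s$ and $\mu=N\sigma^2/(2s)$, so there are $2\mu/\sigma$ records.
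\end{definition}

\begin{lemma}\label{lem:choice}
In the choice partition, $(1-1/\sigma)\mu\le\E M\le\mu$ and $\Var M\le20\mu^2/N$. The expected number of match edges discovered with $T$ batches is at most
\begin{equation}\label{eq:choice}
\mu\Bigl(\frac{c^2}{\sigma^2}+5\sqrt{\frac{12\ell}{NL}+\frac2N}\Bigr),
\end{equation}
where $\ell=b^2T$. If the design is sparse, this also holds with $\ell=6bT$.
\end{lemma}
\begin{proof}
A group contributes $\binom c2+cs+\binom{sL}{2}/L^2$ match edges in expectation. This lies between $\binom\sigma2$ and $\sigma^2/2$, which gives the bounds on $\E M$. The entity $[v]$ of an item $v$ has size $c+1+\mathrm{Bin}(sL-1,1/L)$, so $\E|[v]|^2\le5\sigma^2$. Resampling the choice of $v$ changes $M$ by the difference between the new and the old size of $[v]$. Efron--Stein gives $\Var M\le5N\sigma^2$. This is at most $20\mu^2/N$, because $\mu\ge N\sigma/2$.

Let $F$ be the number of items discovered to match some other record. We show that $\E F\le12\ell/L+2$ by simulating the oracle with tests and applying Lemma~\ref{lem:count} with $A=1$.

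For a general design, test the pairs of each batch one at a time, a success being a match. Skip a pair if both its records lie in cores, or if its match already follows from the cores and the earlier successes. After contracting each core to a vertex, $k$ successes form a forest with $k$ edges and at most one core per tree. Root each tree at its core, or at any item if it has no core. Each of the $k$ non-root vertices is an item whose choice is dictated by its parent. The sequence of outcomes therefore has probability at most $L^{-k}$. Finally, $F$ is at most twice the number of successes.

For a sparse design, let $I$ be the items of the batch and $\mathcal Y$ the groups whose cores meet the batch. For each incidence between $I$ and a touched group, test whether the item picked that group. Skip the items that already had a success. This takes at most $6b$ tests by Lemma~\ref{lem:design}. The tests determine the answer, since an item can match another record of the batch only by picking a touched group. Successes concern distinct items, so $k$ of them have probability at most $L^{-k}$. Here $F$ is at most the number of successes.

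The cores contain at most $\mu c^2/\sigma^2$ match edges. Every other discovered match edge is incident to one of the $F$ items. By Cauchy--Schwarz, the expected number of these is at most
\[
\Bigl(\E F\cdot\sum_v\E|[v]|^2\Bigr)^{1/2}\le\sigma\sqrt{5N\,\E F}\le5\mu\sqrt{\E F/N}.\qedhere
\]
\end{proof}

\subsection{Hard Instances}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
We give five constructions. Constructions (a), (b) and (e) have graph recall $1$ and apply to every $\tau>0$. The largest of their three bounds is the bound of the first regime. Constructions (c) and (d) give the other two regimes.

In (a)--(d) we use a choice partition. Each case specifies $L$ and a constant $\alpha\in[0,\sqrt\tau)$. We set
\[
\sigma=\lceil C_1h\rceil,\qquad c=\lceil\alpha\sigma\rceil,\qquad s=\sigma-c,
\]
where $C_1$ is a large constant. Let $N$ be the largest multiple of $sL$ with $N\sigma/s\le n$. In each case $N=\Theta(n)$. Whenever we need a sparse design we have $L\le1/\pi$, so it exists by Lemma~\ref{lem:design} and the assumption on $n$.

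Suppose that $\ell\le c_0NL$ for a small constant $c_0$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $b,h,\pi,n$, by choosing $C_1$ large, $c_0$ small and then $C$ large. By Lemma~\ref{lem:choice} and Chebyshev's inequality, $M=(1\pm o(1))\mu$ with probability $1-o(1)$. We check below that the instance then belongs to $\mathcal C(n,\pi,\rho,h)$. An algorithm with expected recall $\tau$ on the class must therefore discover at least $(\tau-o(1))\mu$ match edges in expectation. But~\eqref{eq:choice} is at most $(\alpha^2+o(1))\mu$, a contradiction. Hence
\begin{equation}\label{eq:lb}
T=\Omega(nL/b^2),\quad\text{and}\quad T=\Omega(nL/b)\ \text{if sparse}.
\end{equation}
The match degree equals $\sigma M_G/\mu$. In each case $M_G\ge\rho\mu/2$, so the match degree is at least $h$. It remains to check precision and graph recall.

\smallskip
\emph{(a) The bound $\Omega(n/(\pi b^2))$.} Take $\alpha=0$, a flat design, and $L=\max\{1,\lfloor1/(2\pi)\rfloor\}$. Let $G$ join two items if they share a group. Then $M_G=M$ and $m\le NsL/2=\mu L$. If $L=1$, the precision is $1$. Otherwise it is at least $1/(2L)\ge\pi$. Apply~\eqref{eq:lb}.

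\smallskip
\emph{(b) The bound $\Omega(n/(b\sqrt\pi))$.} Take $\alpha=0$, a sparse design, and $L=\max\{1,\lfloor(2\pi)^{-1/2}\rfloor\}$. Define $G$ as in (a). Then $M_G=M$ and $m\le(N/s)(sL)^2/2=\mu L^2$. If $L=1$, the precision is $1$. Otherwise it is at least $1/(2L^2)\ge\pi$. Apply~\eqref{eq:lb}.

\smallskip
\emph{(c) The bound $\Omega(n/(\pi b))$ for $\tau>f(\rho)$.} Take $1-\sqrt{1-\rho}<\alpha<\sqrt\tau$, a sparse design, and $L=\lfloor1/\pi\rfloor$. Let $G$ contain a clique on each core, and join each item to all the core records of its $L$ groups. Whatever the items pick,
\[
M_G=\frac Ns\binom c2+Nc=\bigl(1-(1-\alpha)^2\pm o(1)\bigr)\mu ,
\]
and $m\le LM_G$. So the precision is at least $\pi$. The graph recall is at least $\rho$, because $1-(1-\alpha)^2>\rho$. Apply~\eqref{eq:lb}.

\smallskip
\emph{(d) The bound $\Omega(n^2/(hb^2))$ for $\tau>\rho$.} Take $\sqrt\rho<\alpha<\sqrt\tau$, a flat design, and $L=\lfloor n/\sigma\rfloor$. Then $N=sL$, so every item belongs to every group. Let $G$ consist of the cliques on the cores. The precision is $1$. Since $M_G=(\alpha^2\pm o(1))\mu$, the graph recall is at least $\rho$. Apply~\eqref{eq:lb}.

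\smallskip
\emph{(e) The bound $\Omega(n/(\pi hb))$.} Fix an integer $w>64/\tau$. Put $a=\lceil h\rceil$ and $L=\max\{1,\lfloor1/(16\pi)\rfloor\}$. Let $N$ be the largest multiple of $w$ with $Na\le n$, and take a sparse $(N,L,w)$-design. Each item now stands for $a$ records that match one another. Let $G$ contain a clique on the $wa$ records of each group.

Make each group \emph{active} independently with probability $1/L$. An item that lies in exactly one active group \emph{joins} that group. The items joining a group form one entity, and every other item is an entity by itself. Then $M_G=M$ and $m\le NLwa^2/2$.

Two given items of a group both join it with probability at least $L^{-1}(1-1/L)^{2(L-1)}\ge\exp(-2)/L$, where $0^0=1$. Hence $\E M\ge Nwa^2/30$. Resampling the state of one group alters it with probability at most $2/L$, and then changes $M$ by at most $w^2a^2$. There are $NL/w$ groups, so Efron--Stein gives $\Var M\le Nw^3a^4$. For $C$ large, $M\ge Nwa^2/32$ with probability at least $1/2$.

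On this event the match degree is at least $wa/16\ge h$. The precision is $1$ if $L=1$, and at least $1/(16L)\ge\pi$ otherwise. So an algorithm with expected recall $\tau$ on the class discovers at least $\tau Nwa^2/64>Na^2$ match edges in expectation.

To simulate a batch, test each group that contains at least two items met by the batch and was not tested before. The test succeeds if the group is active, and then it reveals which items join the group. These outcomes determine the answer. By Lemma~\ref{lem:design}, we may apply Lemma~\ref{lem:count} with $\ell=3bT$ and $A=2^w$. If $T\le c_0NL/b$, with $c_0$ small and $C$ large, the expected number of successes is at most $N/w^2$. A discovered match edge lies inside an item or inside a successfully tested group. So the expected number discovered is at most
\[
\frac{Na^2}{2}+\frac{N}{w^2}\cdot\frac{w^2a^2}{2}=Na^2,
\]
a contradiction. Thus $T=\Omega(NL/b)=\Omega(n/(\pi hb))$.
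\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:nonadaptive}]
Let $w=\lceil h\rceil+1$ and $L=\lfloor1/\pi\rfloor$, and let $N$ be the largest multiple of $w$ not exceeding $n$. Take a sparse $(N,L,w)$-design whose items are the records. Let $G$ join two items if they share a group, and let the entities be the groups of one uniformly random layer. This instance always belongs to the class.

Fix $T$ batches in advance. By Lemma~\ref{lem:design}, there are at most $6bT$ incidences whose item shares a batch with another item of the same group. Each of them lies in the true layer with probability $1/L$. So at most $6bT/L$ records are discovered to have a match, in expectation. All entities have the same size, so the expected recall is at most $6bT/(NL)$. Hence $T\ge\tau NL/(6b)$.
\end{proof}

\section{Proposed approach: sievER}\label{sec:alg}

The algorithm has three steps. It first estimates the precision and fixes a list of size scales. At each scale it then finds \emph{kernels}, which are small sets of records known to match. Finally it grows each kernel, alternating between a sieve that discards weakly linked candidates and a step that uses landmarks shared by all kernels. Throughout, we put
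\[
\delta=(\varepsilon/50)^2,\qquad\gamma=\delta^2 .
\]
Note that $\Lambda\ge n/(b\sqrt\pi)\ge\pi^{-1/2}$, and that $\Lambda\ge1/(\pi b)$ because $g\le b\le n$.

\subsection{Creating Batches}

To \emph{compare} two nonempty sets $A,B\subseteq R$ is to learn the status of every pair in $A\times B$. The \emph{load} of this comparison is
\[
|A|+|B|+|A||B|/b .
\]
Comparisons with an empty set are omitted. Comparing one record with a set $B$ has load at most $3|B|$. A \emph{round} is a family of comparisons specified together.

\begin{lemma}\label{lem:pack}
A round of total load $W$ can be performed with at most $1+12W/b$ batches.
\end{lemma}
\begin{proof}
Put $k=\lfloor b/2\rfloor\ge b/3$. Cut $A$ and $B$ into as few blocks of size at most $k$ as possible, and form one job from each pair of blocks. The jobs have size at most $b$, and their total size is at most
\[
|A|\lceil|B|/k\rceil+|B|\lceil|A|/k\rceil\le|A|+|B|+6|A||B|/b .
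\]
Pack all jobs of the round in any order, opening a new batch when the next job does not fit. Any two consecutive batches hold jobs of total size more than $b$, and all jobs together have size at most $6W$.
\end{proof}

It thus suffices to bound the total load and the number of rounds.

\subsection{Precision Estimate and Scales}

Query independent uniformly random edges of $G$, $\lfloor b/2\rfloor$ per batch, until one of them is a match edge. Let $t$ be its position in the sequence, and put $D=t/\delta^2$. Since $t$ is geometric with mean $1/\pi$, with probability at least $1-2\delta$ we have
\begin{equation}\label{eq:D}
\frac{1}{\delta\pi}\le D\le\frac{1}{\delta^3\pi}.
\end{equation}
In this case the estimate takes $O(\Lambda/\delta)$ batches. Until the end of the proof of Theorem~\ref{th:upper}, we condition on a value of $D$ that satisfies~\eqref{eq:D}.

Put $\sigma_0=2m/(nD)$, so that $\delta^3h\le\sigma_0\le\delta h$. If $\sigma_0<\delta^{-2}$, the algorithm queries all edges of $G$ and stops. Its recall is then at least $\rho\ge f(\rho)$. In this case $h$ and $g$ are at most $\delta^{-5}$, so the cost $O(1+m/b)$ is at most $\delta^{-O(1)}\Lambda$.

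From now on $\sigma_0\ge\delta^{-2}$, and in particular $h\ge1$. The \emph{scales} are the numbers $\sigma=2^j\sigma_0\le n$, with $j\ge0$. An entity $e$ \emph{has scale $\sigma$} if $\sigma\le|e|<2\sigma$. All scales are processed in parallel and share their rounds.

At scale $\sigma$ we work in the subgraph $H$ of $G$ induced by the records of degree at most $\sigma D$ in $G$. We write $\Gamma(v)$ for the neighborhood of $v$ in $H$, and $\Gamma(K)=\bigcup_{x\in K}\Gamma(x)$.

\subsection{Finding Kernels}

Make each vertex of $H$ a \emph{seed} independently with probability $p=1/(\delta\sigma)$. For a vertex $v$ of $H$, let $\seed(v)$ be the first seed in $\Gamma(v)$ that matches $v$, in a fixed order of the records. It is undefined if there is no such seed. The algorithm computes $\seed(v)$ only for a few vertices, in two rounds.
\begin{enumerate}[leftmargin=*]
\item Sample each edge of $H$ independently with probability $q=1/(\delta^3\sigma^2)$, and compare its endpoints.
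\item For each endpoint $v$ of a sampled match edge, compare $v$ with the seeds in $\Gamma(v)$.
\end{enumerate}
Each sampled match edge $uv$ for which both $\seed(u)$ and $\seed(v)$ are defined creates a \emph{link} between these two seeds. The link may be a loop.

\begin{definition}
A \emph{kernel} is a connected component $K$ of the link graph that has at least one link and at most $\delta^{-2}$ seeds. Its \emph{piece} is $P_K=\{v:\seed(v)\in K\}$.
\end{definition}

The seeds of a kernel have been discovered to match one another. We choose one of them as the representative $x_K$. The pieces at one scale are disjoint. Each piece $P_K$ lies in $\Gamma(K)$ and in the entity of $x_K$, and $|\Gamma(K)|\le\delta^{-2}\sigma D$. Pieces are used only in the analysis.

\begin{lemma}\label{lem:kernel}
Let $e$ have scale $\sigma$. At this scale, the expected number of kernels in $e$ is at most $2/\delta$. The expected number of edges of $H[e]$ that do not lie inside a piece is at most $11\delta\sigma^2$.
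\end{lemma}
\begin{proof}
Let $k$ be the number of seeds in $e$. Then $\E k\le2/\delta$, which gives the first claim, and $\E k^2\le5/\delta^2$. We use twice that $z(1-x)^z\le1/x$ for $x\in(0,1]$ and $z\ge0$.

A vertex $v$ of degree $z$ in $H[e]$ has $\seed(v)$ undefined with probability $(1-p)^z$. The expected number of edges of $H[e]$ at such vertices is thus at most $|e|/p\le2\delta\sigma^2$.

Classify the other edges $uv$ of $H[e]$ by the unordered pair $\{\seed(u),\seed(v)\}$. There are at most $k^2$ classes. Given the seeds, a class of $z$ edges contains no sampled edge with probability $(1-q)^z$. Such classes contain at most $\E k^2/q\le5\delta\sigma^2$ edges in expectation.

If $k\le\delta^{-2}$, every remaining edge lies inside a piece. The event $k>\delta^{-2}$ has probability at most $2\delta$, and $H[e]$ has at most $2\sigma^2$ edges. This adds at most $4\delta\sigma^2$.
\end{proof}

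\subsection{Growing Kernels}

Put $\lambda=\sigma\sqrt D$ and $J=\lceil\gamma^{-2}\rceil$. Each kernel keeps a set $U_K$ of candidates, as shown in Algorithm~\ref{alg:grow}. In a \emph{sieve step}, it samples some candidates, learns which of them belong to its entity, and selects the candidates adjacent to enough of these. If this halves the candidate set, it continues with a higher sampling rate. Otherwise it \emph{stalls}. A stall indicates that many candidates are well connected to the entity, so one of them is likely to be a landmark.

\begin{algorithm}[t]
\caption{\textit{Grow}$(\sigma)$}\label{alg:grow}
\KwIn{the graph $H$ and the kernels at scale $\sigma$}
$U_K=\Gamma(K)$ for every kernel $K$\;
\For{each of $J$ epochs}{
 \For{each unfinished kernel $K$, in parallel}{
  \For{$i=1,2,\ldots$}{
   \If{$|U_K|\le2\lambda$}{
     compare $x_K$ with $U_K$\;\label{line:final}
     declare $K$ finished and \textbf{break}\;}
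   $p_i=\min\{1,\,i/(\gamma^3\sigma)\}$\;
   sample each record of $U_K$ independently with probability $p_i$\;
   compare $x_K$ with the sample, and let $Y$ be the sampled records that match $x_K$\;
   $U'_K=\{v\in U_K:|\Gamma(v)\cap Y|\ge\gamma\sigma p_i\}$\;
   \If{$|U'_K|>|U_K|/2$}{declare $K$ stalled in this epoch and \textbf{break}\;}
   $U_K=U'_K$\;\label{line:discard}
  }
 }
 put each vertex of $H$ in a fresh set $Z$ of landmarks, independently with probability $1/\lambda$\;
 each stalled $K$ with $U'_K\cap Z\ne\emptyset$ picks a uniformly random $z_K\in U'_K\cap Z$\;
 \For{each picked landmark $z$, in one round}{
  compare $\{x_K:z_K=z\}$ with $\Gamma(z)$\;\label{line:landmark}
  $U_K=U_K\setminus\Gamma(z)$ for every $K$ with $z_K=z$\;
 }
}
\end{algorithm}

The next lemma says that the records found by a kernel nearly form a vertex cover of the true edges around it.

\begin{lemma}\label{lem:cover}
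Condition on the kernels at scale $\sigma$, and let $K$ be one whose entity $e$ has scale $\sigma$. Let $B_K$ be the set of records of $e\cap\Gamma(K)$ not discovered to match $x_K$ when Algorithm~\ref{alg:grow} ends. The expected number of edges of $H[B_K]$ is at most $48\gamma\sigma^2$.
\end{lemma}
\begin{proof}
At a sieve step with index $i$, let $S=U_K\cap e$ and $d(v)=|\Gamma(v)\cap S|$. Call a candidate $v$ \emph{rich} if $d(v)\ge2\gamma\sigma$, and \emph{poor} if $d(v)<\gamma\sigma/2$. Given the past, $|\Gamma(v)\cap Y|$ is distributed as $\mathrm{Bin}(d(v),p_i)$. If $p_i<1$, the selection threshold is $\gamma\sigma p_i=i/\gamma^2$. By the Chernoff bounds, a rich candidate is left out of $U'_K$, or a poor candidate is put in it, with probability at most
\[
\eta_i=\exp\bigl(-i/(6\gamma^2)\bigr).
\]
If $p_i=1$, neither can happen. Since $\gamma\le1/10$, we have
\begin{equation}\label{eq:eta}
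J\sum_{i\ge1}\eta_i\le\gamma .
\end{equation}

\emph{The kernel is likely to finish.} Call a step \emph{sound} if $U'_K$ contains at most $|U_K|/4$ poor candidates. By Markov's inequality and~\eqref{eq:eta}, all steps are sound with probability at least $1-4\gamma$.

Suppose that $K$ stalls at a sound step. Then $|U'_K|>\lambda$, and at least half of $U'_K$ is not poor. The set $Z$ meets $U'_K$ with probability at least $1/2$. Given that it does, $z_K$ is uniform in $U'_K$ by symmetry. So with probability at least $1/4$, the kernel picks a landmark that is not poor. A stall leaves $U_K$ unchanged, so such a landmark removes at least $\gamma\sigma/2$ records of $e$ from $U_K$.

This can happen at most $4/\gamma$ times, because $|e|<2\sigma$. The expected number of stalls at sound steps is therefore at most $16/\gamma$. An unfinished kernel has stalled $J$ times. Hence $K$ ends unfinished with probability at most
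\[
4\gamma+\frac{16}{\gamma J}\le20\gamma .
\]
As $H[e]$ has at most $2\sigma^2$ edges, this event contributes at most $40\gamma\sigma^2$ to the expectation.

\emph{A finished kernel misses few edges.} The records handled in lines~\ref{line:final} and~\ref{line:landmark} are compared with $x_K$. So if $K$ finishes, every record of $B_K$ was discarded in line~\ref{line:discard}. Charge each edge of $H[B_K]$ to the endpoint that was discarded first, breaking ties arbitrarily. Both endpoints belong to $S$ at that step. A record $v$ is thus charged at most the value of $d(v)$ at the step that discards it.

The records that are not rich at that step are charged at most $2\sigma\cdot2\gamma\sigma$ in total. By~\eqref{eq:eta}, the expected number of records of $e$ discarded while rich is at most $2\gamma\sigma$, and each is charged at most $2\sigma$. The two kinds contribute at most $8\gamma\sigma^2$ together.
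\end{proof}

The cost bound must also cover kernels whose entity has a different scale, since the algorithm cannot tell them apart. Its proof makes no assumption on entity sizes.

\begin{lemma}\label{lem:cost}
Finding and growing the kernels at all scales takes at most $\delta^{-O(1)}\Lambda$ batches in expectation.
\end{lemma}
\begin{proof}
Fix a scale $\sigma$. The two rounds that find the kernels have expected load at most $3qm+6qM_G\,p\sigma D$. The expected number of kernels is at most $qM_G$, because each has its own link.

Within an epoch, the $i$-th sieve step has $|U_K|\le2^{1-i}|\Gamma(K)|$. So the expected number of records sampled by one kernel in one epoch is at most
\[
\sum_{i\ge1}2^{1-i}\,\delta^{-2}\sigma D\cdot\frac{i}{\gamma^3\sigma}=\frac{4D}{\delta^2\gamma^3}.
\]
Line~\ref{line:final} has load at most $6\lambda$ per kernel. With $k$ kernels, the landmark round of one epoch has load at most
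\[
k+\sum_{z\in Z}|\Gamma(z)|+\frac{k\sigma D}{b}.
\]
The middle term counts each landmark once, however many kernels pick it. Its expectation is at most $2m/\lambda$.

The expected load at scale $\sigma$ is therefore at most
\[
\delta^{-O(1)}\Bigl(\frac{m}{\sigma^2}+\frac{M_G}{\sigma^2}\Bigl(D+\lambda+\frac{\sigma D}{b}\Bigr)+\frac m\lambda\Bigr).
\]
By $M_G=\pi m$, $\lambda=\sigma\sqrt D$ and~\eqref{eq:D}, this is at most
\[
\delta^{-O(1)}\,\frac m\sigma\Bigl(\frac1\sigma+\sqrt\pi+\frac1b\Bigr).
\]
These bounds decrease geometrically along the scales. Since $\sigma_0\ge\delta^3h$ and $m/h=n/(2\pi)$, their sum is at most
\[
\delta^{-O(1)}\,\frac n\pi\Bigl(\frac1h+\sqrt\pi+\frac1b\Bigr)\le\delta^{-O(1)}\,b\Lambda .
\]

An epoch has $O(\log(D/\delta))$ rounds, because $|\Gamma(K)|/\lambda\le\delta^{-2}\sqrt D$. The total number of rounds is thus at most $\delta^{-O(1)}\pi^{-1/2}\le\delta^{-O(1)}\Lambda$. Lemma~\ref{lem:pack} completes the proof.
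\end{proof}

\subsection{From Vertex Covers to Recall}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $M'=M/(1-\delta^2)$. An entity that has a scale has at least $\delta^{-2}$ records. Summing over these entities,
\begin{equation}\label{eq:sizes}
\sum_e|e|^2\le2M'\le4M,\qquad\sum_e|e|\le2\delta^2M' .
\end{equation}
Let $\mathcal K$ be the set of kernels created at the scale of their own entity. Their pieces are pairwise disjoint. For $K\in\mathcal K$, let $t_K=|P_K|$, and let $c_K$ be the number of records of $P_K$ discovered to match $x_K$.

Call a match edge of $G$ \emph{covered} if it lies inside a piece $P_K$ with $K\in\mathcal K$ and has an endpoint among these $c_K$ records. Let $X$ be the number of match edges of $G$ that are not covered. Each of them is of one of four kinds.
\begin{itemize}[leftmargin=*]
\item It lies in an entity of size less than $\sigma_0$. There are at most $n\sigma_0/2=m/D\le\delta M$ such edges.
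\item It lies in an entity of scale $\sigma$ and has an endpoint $v$ with $\deg_G(v)>\sigma D$. Such a record has fewer than $2\sigma<2\deg_G(v)/D$ matches. So there are at most $4m/D\le4\delta M$ such edges.
\item It is an edge of $H[e]$, at the scale $\sigma$ of $e$, that lies in no piece. By Lemma~\ref{lem:kernel}, there are at most $11\delta\sigma^2$ of these per entity in expectation.
\item It is an edge of $H[B_K]$ for some $K\in\mathcal K$. By Lemmas~\ref{lem:kernel} and~\ref{lem:cover}, there are at most $(2/\delta)\cdot48\gamma\sigma^2=96\delta\sigma^2$ of these per entity in expectation.
\end{itemize}
With~\eqref{eq:sizes}, this gives $\E X\le(5+4\cdot107)\delta M=433\delta M$.

The piece $P_K$ contains at most $c_Kt_K-c_K^2/2$ covered edges. Put $y=\sum_Kc_K^2/(2M')$. By~\eqref{eq:sizes} we have $\sum_Kt_K^2\le2M'$, so $y\in[0,1]$. Cauchy--Schwarz gives
\[
M_G-X\le\sum_{K\in\mathcal K}\Bigl(c_Kt_K-\frac{c_K^2}{2}\Bigr)\le M'\,(2\sqrt y-y).
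\]
The function $\psi(y)=2\sqrt y-y$ is increasing and concave on $[0,1]$, and its inverse is $f$. By Jensen's inequality,
\[
\psi(\E y)\ge(1-\delta^2)(\rho-433\delta)\ge\rho-434\delta .
\]
Since $|f(x)-f(x')|\le2\sqrt{|x-x'|}$ on $[0,1]$, we obtain $\E y\ge f(\rho)-42\sqrt\delta$.

By~\eqref{eq:sizes}, the algorithm discovers at least $\sum_K\binom{c_K}2\ge(y-\delta^2)M'$ match edges. So its expected final recall is at least $f(\rho)-42\sqrt\delta-\delta^2$.

It remains to remove the conditioning and fix the budget. The estimate violates~\eqref{eq:D} with probability at most $2\delta$. By Markov's inequality, the cost exceeds $1/\delta$ times the bound of Lemma~\ref{lem:cost} with probability at most $\delta$. Hence the expected recall after $\delta^{-O(1)}\Lambda$ batches is at least
\[
f(\rho)-42\sqrt\delta-\delta^2-3\delta\ge f(\rho)-\varepsilon .
\]
The algorithm only samples, counts neighbors, computes connected components and packs jobs, which gives the time bound.
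\end{proof}

\subsection{Higher Recall and the Progressive Schedule}

The other two regimes need only standard sampling arguments.

\begin{proposition}\label{prop:simple}
Consider any instance with $n\ge b$, and let $\varepsilon\in(0,1)$.

(i) Querying independent uniformly random edges of $G$, $\lfloor b/2\rfloor$ per batch, gives expected recall at least $\rho-\varepsilon$ after $O(n/(\varepsilon\pi b))$ batches.

(ii) Taking the records in random order, $\lfloor b/2\rfloor$ at a time, and comparing them with all of $R$ gives expected recall at least $1-\varepsilon$ after $O(n^2/(\varepsilon hb^2)+n/b)$ batches.
\end{proposition}
\begin{proof}
(i) Let $u_t$ be the number of match edges of $G$ not implied by the match edges among the first $t$ samples. The next sample merges two clusters with probability $u_t/m$. There are fewer than $n$ merges, and $u_t$ does not increase. Hence $t\,\E u_t/m\le n$, that is, $\E u_t\le M_G\,n/(\pi t)$. Take $t=\lceil n/(\varepsilon\pi)\rceil$.

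(ii) Processing $k$ records takes $O((1+k/b)\,n/b)$ batches and resolves every entity that contains one of them. The expected number of missed match edges is at most
\[
\sum_e\frac{|e|^2}{2}\exp(-|e|k/n)\le\sum_e\frac{|e|\,n}{2k}=\frac{n^2}{2k}.
\]
Since $M\ge nh/2$, it suffices to take $k=\min\{n,\lceil n/(\varepsilon h)\rceil\}$. If $k=n$, nothing is missed.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:nonadaptive}]
An instance with fewer than $b$ records takes one batch. Otherwise, list the two algorithms of Proposition~\ref{prop:simple}, followed by \siever with $\varepsilon=1/2,1/4,1/8,\ldots$ Interleave them, giving the $j$-th algorithm the calls whose index is an odd multiple of $2^{j-1}$.

For fixed $\rho$ and $\tau$, a fixed member of the list reaches expected recall $\tau$ within the bound of the corresponding regime, and interleaving slows it by a constant factor. The guarantees only improve when the instance has fewer records, or larger precision, graph recall or match degree. So they hold over the whole class. In the third regime the term $n/b$ is absorbed, since $n\ge hb$.

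The algorithm of Proposition~\ref{prop:simple}(i) is non-adaptive, which gives the upper bound in Theorem~\ref{th:nonadaptive}.
\end{proof}

\section{Consequences}\label{sec:cons}

The first two remarks concern the worst case, in the range of Theorem~\ref{th:main}.

\smallskip
\noindent\textbf{Choice of the batch size.} Charge each call $b$, as a rough model of token cost. Pairwise queries then cost $\Theta(n/\pi)$ in both of the first two regimes. For $\tau<f(\rho)$, batches cost
\[
\Theta\Bigl(\frac{n}{\pi b}+\frac{n}{\pi h}+\frac{n}{\sqrt\pi}\Bigr).
\]
The saving grows linearly in $b$ up to $b^*=\min\{h,\pi^{-1/2}\}$, and by at most a constant factor after that. For $\pi=0.03$, the value of $\pi^{-1/2}$ is about $6$. Larger batches also leave the number of calls at least of order $\pi^{-1/2}$ times the $O(n/b)$ that suffice when the entities are known.

\smallskip
\noindent\textbf{Value of graph recall.} With pairwise queries, the order of the cost is the same on both sides of $f(\rho)$. With batches it jumps by the factor $g$. The threshold is very sensitive to missing edges: $f(0.9)\approx0.47$, $f(0.99)=0.81$ and $f(1)=1$. Construction (c) shows the reason. Records that resemble the cores of many entities, but not each other, remove few match edges from the graph and are expensive to place.

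\smallskip
\noindent\textbf{Weighted graphs.} Given edge weights, run the algorithm in round robin on the graphs formed by the $1,2,4,\ldots,m$ heaviest edges. Every graph obtained by thresholding the weights is contained in one of these with at most twice as many edges. The larger graph has at least half its precision, and at least its graph recall and match degree. So our upper bounds hold for the best threshold in hindsight, with an extra factor $O(\log(m+1))$.

\section{Related work}\label{sec:related}

\noindent\textbf{Batched ER.} The model and the use of a similarity graph are taken from~\cite{source}, which extends the pairwise progressive setting of Firmani et al.~\cite{firmani}. That paper bounds the number of batches when the entities are known, and proves that choosing the batch of largest estimated gain is NP-hard. Theorem~\ref{th:main} shows that worst-case optimality does not require solving that selection problem. Our sieve uses a sampled, unweighted form of the mean matching coefficient of~\cite{source}. CrowdER~\cite{crowder} covers all candidate pairs by batches fixed in advance, which can always be done with $O(1+m/b)$ batches. For targets below $f(\rho)$, our bound is smaller than $m/b$ by a factor of order $hg$. CohesER~\cite{coheser} contracts dense subgraphs and then forms batches greedily.

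\smallskip
\noindent\textbf{Learning partitions with subset queries.} Without side information, Lahouti et al.~\cite{lahouti} obtain a speedup quadratic in $b$. Black et al.~\cite{black} give query and round bounds for learning a partition into $k$ sets, which become $O(nk/b^2+n/b)$ with enough rounds. These bounds use no similarity graph, and they are quadratic in $n$ when entities have bounded size. Our third regime and construction (a) are close in spirit to them. The new parts here are the first upper bound, the terms $h$ and $\pi^{-1/2}$ of the gain, and the threshold $f(\rho)$.

\smallskip
\noindent\textbf{Pairwise queries with side information.} Mazumdar and Saha~\cite{ms} study similarities drawn independently from two distributions. Saha and Subramanian~\cite{ss} allow an arbitrary graph, and recover an optimal correlation clustering with at most twice as many queries as it has disagreements. Both works concern exact recovery with pairs. Attaching records at random to fixed cores, as in our choice partition, appears in a lower bound of Garc\'ia-Soriano et al.~\cite{garcia}.

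\smallskip
\noindent\textbf{Techniques.} Lemma~\ref{lem:kernel} and Proposition~\ref{prop:simple}(i) follow the idea of the sampling lemma of Karger, Klein and Tarjan~\cite{kkt}. Narrowing down a hidden set through the neighborhoods of a few of its members is familiar from property testing~\cite{ggr} and from the container method~\cite{kw,blais}. Halving the candidates while increasing the sample size resembles median elimination~\cite{evendar}. Treating small sets directly and hitting large ones with a few vertices is standard in shortest-path algorithms~\cite{acim}.

\section{Conclusions}\label{sec:concl}

For an error-free oracle and large datasets, the precision, recall and match degree of the similarity graph determine the worst-case cost of batched ER up to constant factors, at every fixed target in $(0,1)$ other than $f(\rho)$ and $\rho$. Below $f(\rho)$, adaptive batches of size $b$ reduce the number of calls by a factor of order $b\min\{b,h,\pi^{-1/2}\}$ relative to pairs. Between $f(\rho)$ and $\rho$, they reduce it by a factor of order $b$.

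The results are worst-case statements. The polynomial in $1/\varepsilon$ given by our analysis has high degree, and we have not evaluated \siever experimentally. It remains open to find the optimal dependence on $\varepsilon$, the cost at the two threshold points, the cost when $n$ is small relative to $bh/\pi$, and the effect of oracle errors.

\end{document}
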